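# Optimal number of comparisons in the Bernoulli matching model of sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many entries of the $X\times Y$ match matrix of the Bernoulli model must be read to determine, without error, the length $L$ of the longest common subsequence. Let $p$ be the match probability. For $X\le Y\le\rho X$, with $p$ and $\rho<1/p$ fixed, we prove that the minimal mean number of readings is $\mathbb E[(X-L)(Y-L)]/(1-p)$ up to a bounded additive term. The known finite-size distribution of $L$ therefore gives this cost, which is of order $XY$, to within a constant. Deciding whether $L\le Q$, where $Q<X\le Y$, takes exactly $(X-Q)Y$ readings in the worst case. In the thermodynamic limit at a fixed ratio $1\le Y/X<1/p$, the number of readings of every optimal algorithm for $L$ has Tracy–Widom fluctuations of order $X^{4/3}$.

## 1. Introduction

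The similarity of two sequences of letters is commonly measured by the length of their longest common subsequence (LCS). This quantity is used in file comparison and molecular biology, and its study for random sequences goes back to Chvátal and Sankoff [1]. The basic operation in computing it is the comparison of a letter of one sequence with a letter of the other.

Let the sequences have lengths $1\le X\le Y$, and let $\eta_{i,j}\in\{0,1\}$ indicate a match between positions $i$ and $j$. The length $L=L_{X,Y}$ of the LCS is given by

$$L_{i,j}=\max[L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\eta_{i,j}],\qquad L_{i,0}=L_{0,j}=0. \tag{1}$$

In the Bernoulli matching (BM) model [2] the $\eta_{i,j}$ are independent and equal 1 with probability $p\in(0,1)$. We put $q=1-p$. Seppäläinen [3] proved the law of large numbers for $L$, and Majumdar and Nechaev [4] identified its Tracy–Widom fluctuations. Priezzhev and Schütz [5] solved the model at finite size:

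$$\Xi^Q:=\mathbb P[L\le Q]=P(Y-Q,X-Q,Y). \tag{2}$$

Here $P(M,N,t)$ is the probability, computed in [6], that the $N$th particle of the backward sequential exclusion process with step initial condition has jumped at least $M$ times by time $t$.

The solution in [5] discards a great deal of information. Its vertices of weight 1 are matrix entries whose values do not matter, and only a limited number of particles enter (2). This suggests asking how much of the matrix one really has to see.

An *algorithm* reads entries $\eta_{i,j}$ one at a time, chooses each in the light of the previous answers, and must give the correct result for every matrix. Its cost $T$ is the number of entries read. Let $\mathcal C_{X,Y}$ be the minimum of $\mathbb E T$ over algorithms that compute $L$. Randomization does not help, since a randomized algorithm that never errs is a mixture of deterministic ones.

Aho, Hirschberg and Ullman [7] showed that a quadratic number of comparisons is needed in the worst case for words over an unbounded alphabet. The diagonal methods of Ukkonen [8], Myers [9] and Wu, Manber, Myers and Miller [10] are faster when $L$ is large. To our knowledge the optimal mean cost in the BM model has not been considered, even to leading order.

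In this paper we show that it is governed by

$$\mathcal B_{X,Y}=\frac1q\,\mathbb E[(X-L)(Y-L)]=\frac1q\sum_{Q=0}^{X-1}(X+Y-2Q-1)\,\Xi^Q , \tag{3}$$

which is explicit by (2).

**Theorem 1.** *Fix $p\in(0,1)$.*

*(a) For all $X\le Y$ we have $0\le \mathcal C_{X,Y}-\mathcal B_{X,Y}\le (X+Y)/q$.*

*(b) For $1\le\rho<1/p$ there is a constant $K(p,\rho)$ such that*

$$0\le \mathcal C_{X,Y}-\mathcal B_{X,Y}\le K(p,\rho)\qquad\text{whenever }X\le Y\le\rho X. \tag{4}$$

*(c) For $\rho>1/p$ we have $\mathcal C_{X,Y}=X/p+o(1)$ and $\mathcal B_{X,Y}=o(1)$ as $X\to\infty$, uniformly in $Y\ge\rho X$.*

*All the upper bounds are attained by one algorithm, which does not depend on $p$.*

Part (b) is the main result. The question whose probability is given by (2) has an exact answer at every size.

**Theorem 2.** *Let $0\le Q<X\le Y$. Among algorithms that decide whether $L\le Q$, the minimal worst-case cost is $(X-Q)Y$, and*

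$$\min \mathbb E[\,T\mid L\le Q\,]=\frac{(X-Q)(Y-Q)}{q}+p\,\frac{\partial}{\partial p}\ln\Xi^Q . \tag{5}$$

We also derive the thermodynamic limit of the optimal cost (Theorem 3). For example, at the value $p=1/4$ that models DNA, two sequences of equal length require a fraction $4/27$ of the matrix asymptotically.

Our algorithm combines the rounds of [10] with the two-ended search of [9]. The relation between the BM model and geometric last passage percolation is also known [4, 11]. What we add is a best-first order within each round, and a proof that with this order the mean number of superfluous mismatches stays bounded.

## 2. Mapping of the BM model to two growing fronts

Write $r=Y-X$ and $\mathbf 1=(1,1)$, and order pairs componentwise. A *chain* is a set of entries increasing strictly in both coordinates. Thus $L$ is the largest size of a chain of ones.

*Cells.* A *forward cell* is a pair $u=(a,b)$ with $a,b\ge1$. Set $G=0$ on the axes and
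$$G^-(a,b)=\max[G(a-1,b),G(a,b-1)].$$
Once $G^-(u)$ is known, we *explore* $u$ by reading the entries $u+t\mathbf 1$ with *index* $t=G^-(u),G^-(u)+1,\dots$, up to and including the first zero. The number of ones found is the weight $w(u)$, and we put

$$G(u)=G^-(u)+w(u). \tag{6}$$

So $G(u)$ is the maximal weight of an up-right path of cells ending at $u$. In the language of [5], the $a$th particle makes its $b$th jump at time $b+G(a,b)$.

During the exploration, the *current weight* of a cell is the number of ones read for it so far. We use three facts.

1. A cell that has used, or is about to use, the index $t$ is the end of a path of current weight at least $t$.
2. If a path ending at $u$ has current weight at least $t\ge1$, there is a chain of $t$ ones whose last entry is at most $u+(t-1)\mathbf 1$. Indeed, along a heaviest path to $u$ the ones were read with indices $0,1,2,\dots$.
3. If $u_1\le\dots\le u_t$ are fully explored and the entries $u_s+(s-1)\mathbf 1$ are ones, then $G(u_t)\ge t$. Indeed, $G(u_s)\ge s-1$ by induction, and equality is impossible because the entry $u_s+G(u_s)\mathbf 1$ is a zero.

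*Backward cells* are defined in the same way for the matrix rotated by $180^\circ$. Their weights and passage times are $\tilde w,\tilde G,\tilde G^-$.

*Rounds.* The algorithm runs in rounds $k=1,2,\dots$. Round $k$ tests whether $L\ge Q_k:=X-k+1$. It uses the forward cells and the backward cells in

$$F_k=\{(a,b):a+b\le k+1\},\qquad B_k=\{(a,b):a\le k,\ a+b\le k+r\},$$

respectively. These tile the rectangle $\Omega_k=[1,k]\times[1,k+r]$ if the forward cell $(a,b)$ is placed at $(a,b)$ and the backward cell $(a,b)$ at $(k+1-a,\,k+r+1-b)$. The backward cell placed at $v$ reads, with index $t'$, the entry

$$v+(Q_k-1-t')\mathbf 1. \tag{7}$$

Both families increase with $k$, and round $k$ explores the $2k+r-1$ new cells. The algorithm stops and outputs $Q_k$ as soon as some up-right path across $\Omega_k$ has current weight at least $Q_k$. This is checked at the start of the round and after each reading. If all new cells are explored without stopping, the next round begins.

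*Order within a round.* For $k\ge2$, a *link* is a pair consisting of a forward cell $u=(a,k+1-a)$ and a backward cell $v=(a',k+r-a')$, where

$$1\le a\le k,\qquad 1\le a'\le k-1,\qquad a+a'\in\{k,k+1\}.$$

The two cells are new and are adjacent in $\Omega_k$. Every path across $\Omega_k$ passes from forward to backward cells through a link, or through the step from position $(1,k)$ to position $(1,k+1)$.

The *deficit* of a link is $Q_k-G^-(u)-\tilde G^-(v)$, which is known at the start of the round. We treat the links in order of increasing deficit, breaking ties by a fixed rule, and explore those of their cells that are still unexplored. Then we explore the remaining backward cells $(k,1),\dots,(k,r)$ in this order. In round 1 we explore the single forward cell and then these backward cells.

*Correctness.* We first check that every reading is of a new entry inside the matrix. By fact 1 and the stopping rule, any index used in round $k$ is at most $Q_k-1$, so the entry lies in the matrix. Two forward cells on one diagonal read disjoint entries because $G^-(u+\mathbf 1)\ge G(u)$, and likewise two backward cells.

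Now take a forward cell at $u$ and a backward cell placed at $v=u+s\mathbf 1$, $s\ge1$. Suppose one has used an index and the other is about to use one, and call the forward and backward indices $t$ and $t'$. Fact 1 gives a path of current weight at least $t+t'$, so $t+t'\le Q_k-1$. By (7) the two entries are different.

Suppose the algorithm stops in round $k$. Split the successful path into its forward and backward parts. Choose $t+t'=Q_k$ with $t$ and $t'$ at most the current weights of these parts. By fact 2 and (7), the resulting chains of $t$ and $t'$ ones can be concatenated. Hence $L\ge Q_k$.

Conversely, write the $s$th entry of a chain of $Q_k$ ones as $u_s+(s-1)\mathbf 1$. Then $u_1\le u_2\le\cdots$ lie in $\Omega_k$. If the first $t$ of these positions are forward, fact 3, applied from both ends, gives a path of weight at least $t+(Q_k-t)$ once all cells are explored. So round $k$ cannot end without stopping if $L\ge Q_k$.

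The algorithm therefore stops in round $k_*=X-L+1$ and outputs $L$. Each fully explored cell contributes one zero, and the earlier rounds explored $|\Omega_{k_*-1}|$ cells. The number $Z$ of zeros read is thus

$$Z=(X-L)(Y-L)+W,\qquad 0\le W\le X+Y, \tag{8}$$

where $W$ counts the zeros of the last round.

Since no entry is read twice, we may generate the answers from independent Bernoulli sequences, one attached to each cell. From now on $w$ and $\tilde w$ are therefore two independent arrays, defined on the whole quadrant, of independent variables with $\mathbb P[w=j]=qp^j$.

## 3. Number of comparisons for finite sequences

Suppose the entries read by an arbitrary algorithm imply $L\le Q$. Fill all unread entries with ones. Each diagonal is a chain, so a diagonal of length $l$ must contain at least $(l-Q)_+$ zeros that were read. This is the number of its entries with $i,j>Q$. Summing over diagonals gives

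$$Z\ge (X-Q)(Y-Q). \tag{9}$$

This count is familiar as the codimension of a determinantal ideal [12].

Each reading gives a zero with probability $q$, independently of the past. Wald's identities give

$$\mathbb E Z=q\,\mathbb E T,\qquad \mathbb E(Z-qT)^2=pq\,\mathbb E T . \tag{10}$$

The same principle underlies query bounds for random graphs [13]. From (9) with $Q=L$ we get $\mathcal C_{X,Y}\ge\mathcal B_{X,Y}$. From (8) we get

$$\mathcal C_{X,Y}\le\mathcal B_{X,Y}+\mathbb E W/q. \tag{11}$$

This proves Theorem 1(a).

For part (c), note that $\Omega_1$ is a single path with $r+1$ cells. Round 1 stops at the $X$th one, and fails with probability $\mathbb P[\mathrm{Bin}(Y,p)<X]\le e^{-cY}$, where $c=c(p,\rho)>0$. Our algorithm thus reads $X+o(1)$ ones on average. Every algorithm reads at least $L$ ones, and $\mathbb EL=X-o(1)$. The mean number of ones read is $p\,\mathbb ET$, so $\mathcal C_{X,Y}=X/p+o(1)$. Also $\mathcal B_{X,Y}\le XYe^{-cY}/q=o(1)$.

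We turn to Theorem 2. Put $m=X-Q$ and $n=Y-Q$. Fill the rectangle $\Omega_m=[1,m]\times[1,n]$ with forward cells only, explore them in lexicographic order, and stop if a path reaches current weight $Q+1$. By the argument of Section 2, this decides whether $L\le Q$, and

$$\Xi^Q=\mathbb P[G(m,n)\le Q]=q^{mn}\sum_{w:\,G(m,n)\le Q}p^{|w|}, \tag{12}$$

where $|w|$ is the total weight in the rectangle. The first equality is (2) in the form given in [11].

The entries read by the cells with a fixed $a$ have strictly increasing second coordinates. Hence this algorithm makes at most $mY$ readings.

In the sum in (12), each of the $m$ lines with fixed $a$ has weight at most $Q$. Putting weight $Q$ on the cells $(a,m+1-a)$ attains $|w|=mQ$. So $\Xi^Q$ is a polynomial in $p$ of degree exactly $mn+mQ=mY$.

We now use the degree argument of Rivest and Vuillemin [14]. For any algorithm, $\Xi^Q$ is the sum of $p^{T-Z}q^{Z}$ over the runs that answer $L\le Q$. Its degree is therefore at most the worst-case cost, which proves that this cost is at least $mY$.

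Differentiating the same sum over runs gives

$$\mathbb E[T\mid L\le Q]=\frac1q\,\mathbb E[Z\mid L\le Q]+p\,\partial_p\ln\Xi^Q .$$

By (9) we have $Z\ge mn$ on the event $L\le Q$, with equality for the forward algorithm. This proves (5).

## 4. Cost of the last round

By (11), Theorem 1(b) follows if $\mathbb EW$ is bounded. The last round has of order $X$ new cells, so we must show that the successful link comes early in our order. Until the final step of this section, $C$ and $c$ are positive constants depending only on $p$, and sums over $k$ run over $2\le k\le X$.

### Reduction to links of small deficit

Let $\Delta_k$ be the smallest deficit in round $k$, and let $M_k(d)$ be the number of links of deficit at most $d$. These are functions of $w,\tilde w$, defined whether or not round $k$ is reached.

A link $(u,v)$ of deficit $d$ *succeeds* if $w(u)+\tilde w(v)\ge d$. Given the cells of the earlier rounds, this has probability at most $(d+1)p^d$ when $d\ge 1$.

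If $\Delta_k\le0$ in the last round, nothing is read in it. Otherwise, if a link of deficit $d$ succeeds in that round, then $W\le2M_k(d)$. Let $\mathcal E$ be the event that no link succeeds in the last round. Then

$$\mathbb EW\le (X+Y)\,\mathbb P[\mathcal E]+2\sum_{d\ge1}(d+1)p^d\sum_k\mathbb E[M_k(d)^2;\ \Delta_k\ge1]. \tag{13}$$

We shall prove that, for all $X\le Y$ and $d\ge1$,

$$\sum_k\mathbb E[M_k(d)^2;\ \Delta_k\ge1]\le Cd^{73}. \tag{14}$$

Only the polynomial growth in $d$ matters.

The sum over rounds is controlled by monotonicity. If $(u,v)$ is a link of round $k$, then $(u+(1,0),\,v+(0,1))$ is a link of round $k+1$ with a strictly smaller deficit. Hence $\Delta_{k+1}\le\Delta_k-1$, and for every finite set $A$ of integers

$$\sum_k\mathbb P[\Delta_k\in A]\le|A|. \tag{15}$$

To prove (14) we show that a configuration with large $M_k(d)$ can be deformed, in many ways, into one with $\Delta_k$ slightly below 1. We then apply (15).

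### Two zigzag lines

Fix $k$, and put
$$h(\alpha)=G(\alpha,k-\alpha)\quad(0\le\alpha\le k),\qquad \tilde h(\alpha')=\tilde G(\alpha',k+r-1-\alpha')\quad(0\le\alpha'\le k-1).$$
The deficit of the link labelled by $(a,a')$ is the minimum of

$$Q_k-h(\alpha)-\tilde h(\alpha') \tag{16}$$

over $\alpha\in\{a-1,a\}$ and $\alpha'\in\{a'-1,a'\}$. The pairs $(\alpha,\alpha')$ that occur are exactly those with $k-2\le\alpha+\alpha'\le k+1$. Each occurs for at most four links.

Fix $\tau\in\{2k-3,2k+1\}$. For *sites* $5\le i\le2k-5$ define

$$f_i=G\big(\lfloor i/2\rfloor,\ k-\lceil i/2\rceil\big),\qquad g_i=Q_k-\tilde G\big(\lfloor (\tau-i)/2\rfloor,\ k+r-1-\lceil(\tau-i)/2\rceil\big).$$

All arguments here are cells off the axes. Both lines are *zigzags*: the value at an even site is at least the values at its two neighbours.

The *bond* $i$ joins the sites $i-1$ and $i$. Put

$$\gamma_i=g_i-f_i,\qquad \delta_i=\min(g_{i-1},g_i)-\max(f_{i-1},f_i).$$

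Each $\delta_i$ is one of the numbers (16), with $2\alpha$ the even endpoint of the bond and $\alpha+\alpha'=(\tau\pm1)/2$. In particular

$$\Delta_k\le\delta_i\le\min(\gamma_{i-1},\gamma_i).$$

The two choices of $\tau$ together cover every pair with $3\le\alpha\le k-3$, and at most 24 pairs remain. Let $M^\tau$ be the number of bonds with $\delta_i\le d$. Then

$$M_k(d)\le4\,(24+M^{2k-3}+M^{2k+1}). \tag{17}$$

### The lifting inequality

Let the *configuration* $\omega$ consist of the values of $G$ and $\tilde G$ along the staircase boundaries of $F_{k-1}$ and $B_{k-1}$, and let $\mu(\omega)$ be its probability. It determines $f$, $g$ and $\Delta_k$.

A *lift* $\omega'$ of $\omega$ replaces $f,g$ by integer zigzags $f'\ge f$ and $g'\le g$, with the same values at the two end sites, and changes nothing else. Its *height* is the largest change of a single value. Let
$$\ell(\omega)=\sum_i\big(|f_i-f_{i-1}|+|g_i-g_{i-1}|\big).$$
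We claim that for a lift of height at most $H$,

$$\mu(\omega')\ge p^{(\ell(\omega')-\ell(\omega))/2}\,\mu(\omega),\qquad \Delta_k(\omega')\ge\Delta_k(\omega)-2H. \tag{18}$$

The second inequality follows from (16). For the first we use the Robinson–Schensted–Knuth correspondence for Ferrers shapes [15, Theorems 7 and 8].

Let $u_0,\dots,u_n$ be the boundary path of a shape, with steps $(1,0)$ and $(0,-1)$. Fillings of the shape by nonnegative integers are in bijection with sequences of partitions $\emptyset=\pi^0,\dots,\pi^n=\emptyset$ in which a step $(1,0)$ adds, and a step $(0,-1)$ removes, a horizontal strip. Under this bijection $\pi^i_1=G(u_i)$, and the total weight of the filling is $\frac12\sum_i\big||\pi^i|-|\pi^{i-1}|\big|$.

A skew shape $\pi/\pi'$ is a horizontal strip when $\pi_1\ge\pi'_1\ge\pi_2\ge\pi_2'\ge\cdots$. If we raise first parts while preserving the order between neighbouring first parts, all these inequalities remain true. This is an injection on fillings, and it changes the total weight by half the change in $\sum_i|\pi_1^i-\pi_1^{i-1}|$. Applying it to the two independent arrays proves (18).

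Inequality (18) is a one-sided form of the Gibbs property of non-intersecting lines. That property has been used to study near-maxima in Brownian models [16, 17]. Here we need bounds that can be summed over all rounds.

Fix $d\ge1$. Cut the sequence of bonds at every site with $\gamma_i\ge2d$, and call the pieces *segments*. A segment containing a bond with $\delta_i\le d$ is a *visit*. If $M^\tau$ is large, there is a long segment or there are many visits. We treat these cases in turn.

### Long segments

We claim that for integers $m\ge Cd^6$,

$$\sum_k\mathbb P[\Delta_k\ge1,\ \text{some segment has at least }2m+3\text{ bonds}]\le Ce^{-cm^{2/3}}. \tag{19}$$

Put $z=2d$ and let $\omega$ belong to this event. Choose the leftmost window of $m+1$ consecutive odd sites, none of them an end site, on which $1\le\gamma<z$. Denote the gaps $\gamma$ at these sites by $\bar\gamma_0,\dots,\bar\gamma_m$. Let $\xi_j=\bar\gamma_j-\bar\gamma_{j-1}$, and let $s_j$ be the corresponding increment of $f+g$.

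We shall change the gaps in the window while keeping $f+g$ fixed at all odd sites. At every even site we keep fixed the excess $f_i-\max(f_{i-1},f_{i+1})$, and likewise the excess of $g$. The zigzag property is then automatic. The $j$th step of the window contributes $\max(|s_j|,|\xi_j|)$ to $\ell$, apart from the fixed excesses.

Define a product law $\nu=\nu_1\otimes\dots\otimes\nu_m$ by

$$\nu_j(x)\propto p^{\max(|s_j|,|x|)/2},\qquad |x|\le z,\quad x\equiv s_j \pmod 2.$$

Each $\nu_j$ is symmetric, with variance between $p$ and $z^2$. The lower bound is clear for odd $s_j$. For even $s_j$ it follows from $\nu_j(\pm2)\ge p\,\nu_j(0)$.

We need two estimates on the partial sums under $\nu$. First, call $\xi'$ *good* if all its partial sums have modulus at most $2z\sqrt m$. Kolmogorov's inequality gives $\nu(\text{good})\ge3/4$.

Second, let $b=\lceil18z^2/p\rceil$. Start the walk in $(-z,z)$ and stop it when it leaves this interval. Its displacement is at most $3z$, so by optional stopping the mean number of steps taken is at most $9z^2/p$. It therefore leaves within $b$ steps with probability at least $1/2$. Consequently

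$$\nu(\text{all partial sums lie in }(-z,z))\le2^{-\lfloor m/b\rfloor}. \tag{20}$$

Put $H=\lceil z\sqrt m\rceil+z$. For a good $\xi'$, define $\omega'$ by the new gaps

$$\bar\gamma'_j=\bar\gamma_0-2H+\xi'_1+\dots+\xi'_j .$$

These are negative, and $\bar\gamma_j-\bar\gamma'_j$ is an even number in $[0,4H]$. So $\omega'$ is a lift of height at most $2H$, and $1-4H\le\Delta_k(\omega')\le0$. The two steps adjoining the window increase $\ell$ by at most $8H$ in total. By (18),

$$\mu(\omega)\,\nu(\xi')\le p^{-4H}\mu(\omega')\,\nu(\xi). \tag{21}$$

The configuration $\omega'$ determines the window, which is its set of odd sites with negative gap. It also determines the $s_j$, the vector $\xi'$ and $\bar\gamma_0=\bar\gamma'_0+2H$. Hence the map $(\omega,\xi')\mapsto(\omega',\xi)$ is injective. The partial sums of $\xi$ lie in $(-z,z)$.

Sum (21) over $\omega$ and over good $\xi'$, use (20), and then sum over $k$ using (15). The left side of (19) is at most

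$$\tfrac43\cdot4H\,p^{-4H}\,2^{-\lfloor m/b\rfloor}.$$

We have $H\le Cd\sqrt m$ and $b\le Cd^2$. If $m/d^6$ exceeds a large enough constant, the bound is at most $Ce^{-cm/d^2}\le Ce^{-cm^{2/3}}$. This proves (19).

### Many visits

We claim that for integers $t\ge1$ and $D\ge6$,

$$\sum_k\mathbb P[\Delta_k\ge1,\ \text{all segments have at most }t\text{ bonds, at least }D\text{ visits}]\le\frac{6d\,t^{12}}{\binom D6}. \tag{22}$$

The proof is a version of the reflection principle. We use lifts $(f+\lambda,g-\lambda)$, for which

$$\gamma'_i=\gamma_i-2\lambda_i,\qquad \delta'_i=\delta_i-\lambda_{i-1}-\lambda_i .$$

Put $\sigma_i=|f_i-f_{i-1}|+|g_i-g_{i-1}|$. The two increments have the same prescribed sign, so

$$2\delta_i=\gamma_{i-1}+\gamma_i-\sigma_i,\qquad |\gamma_i-\gamma_{i-1}|\le\sigma_i. \tag{23}$$

Since $f+g$ is unchanged, the new lines are zigzags exactly when $|\gamma'_i-\gamma'_{i-1}|\le\sigma_i$ for all $i$. In that case $\ell$ is unchanged.

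Take a visit that is not the last segment. Let $J$ be its last bond, and let $I\le J$ be its last bond with $\delta_I\le d$. Then $\gamma_J\ge2d$. For $I\le i<J$ we have $d<\delta_{i+1}\le\gamma_i<2d$. Define the *ramp*

$$\lambda_i=\begin{cases}0,&i<I,\\ \gamma_i-d,&I\le i<J,\\ d,&i\ge J.\end{cases}$$

It takes values in $[0,d]$. We check the zigzag condition on the bonds where it can vary.

- On bond $I$ we have $0\le\lambda_I\le\gamma_I-d$. The new increment of the gap thus lies between $2d-\gamma_I-\gamma_{I-1}$ and $\gamma_I-\gamma_{I-1}$. By (23) and $\delta_I\le d$, it lies in $[-\sigma_I,\sigma_I]$.
- On bonds $I<i<J$ the increment only changes sign.
- On bond $J>I$ the new increment is $\gamma_J+\gamma_{J-1}-4d$. Its modulus is at most $\gamma_J-\gamma_{J-1}$, because $\gamma_{J-1}<2d\le\gamma_J$.

Moreover $\delta'_J\le0$. If $J=I$, this is $\delta_I\le d$. If $J>I$, it follows from $\lambda_{J-1}+\lambda_J=\gamma_{J-1}\ge\delta_J$.

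A visit that is not the first segment has a mirror-image ramp, equal to $d$ on its left and $0$ on its right.

Now let $\omega$ belong to the event in (22), and choose six of its visits. Add the ramps of the first three and the mirror ramps of the last three, and subtract $3d$. The resulting $\lambda$ rises from $0$ to $3d$ and returns to $0$. The six ramps vary on disjoint sets of bonds, so $\lambda$ defines a lift $\omega'$. By (18) and the preceding paragraph,

$$\mu(\omega')\ge\mu(\omega),\qquad 1-6d\le\Delta_k(\omega')\le0 .$$

We count the preimages of $\omega'$. Let $[I_j,J_j]$ be the bonds of the $j$th ramp, $j=1,2,3$. Every bond before $I_j$ has $\delta'\ge1-2(j-1)d$, whereas $\delta'_{J_j}\le-2(j-1)d$. So the first bond with $\delta'\le-2(j-1)d$ lies in $[I_j,J_j]$. This interval has at most $t$ bonds, which leaves at most $t^2$ possibilities for it.

The same holds, from the right, for the mirror ramps. Once the six intervals are known, the formula for the ramps can be inverted site by site, and this recovers $\omega$ and the chosen visits.

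Thus each $\omega$ has at least $\binom D6$ choices of visits, and each $\omega'$ arises at most $t^{12}$ times. Summing over $k$ with (15) proves (22).

### Proof of (14)

Let $n\ge Cd^{36}$ with $C$ large, and put $m=\lfloor n^{1/6}\rfloor$ and $t=2m+2$. If $M^\tau\ge n$, then either some segment has more than $t$ bonds or there are at least $n/t$ visits. By (19) and (22),

$$\sum_k\mathbb P[\Delta_k\ge1,\ M^\tau\ge n]\le Ce^{-cn^{1/9}}+Cd\,n^{-3}\le Cd\,n^{-3}.$$

By (17), the same bound holds for $M_k(d)$ after adjusting the constants.

For smaller $n\ge 1$, note that $M_k(d)\ge1$ forces $\Delta_k\le d$. So the corresponding sum is at most $d$ by (15). Multiplying by $2n-1$ and summing over $n$ gives (14).

### Paths that avoid the links

It remains to bound $(X+Y)\mathbb P[\mathcal E]$ for $X\le Y\le\rho X$. By compactness it is enough to treat a sequence with $X\to\infty$ and $Y/X\to y\in[1,1/p)$.

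We use two published results.

- By [3], $L/X$ converges to $1-\kappa$, where $\kappa=(1-\sqrt{py})^2/q>0$.
- By [18, Theorem 1.1], for fixed $x,x',\varepsilon>0$, the probability that $G(\lceil xX\rceil,\lceil x'X\rceil)$ exceeds $(\Psi(x,x')+\varepsilon)X$ is exponentially small in $X$, where
$$\Psi(x,x')=\big[p(x+x')+2\sqrt{pxx'}\big]/q .$$

Changing the entries $\eta_{i,j}$ for one value of $i$ changes $L$ by at most 1. By the bounded differences inequality, $|k_*-\kappa X|\le\varepsilon X$ outside an event of exponentially small probability. In particular $k_*\ge2$.

On $\mathcal E$ the successful path then uses the step from $(1,k_*)$ to $(1,k_*+1)$. Hence $r\ge1$ and

$$G(1,k_*)+\tilde G(k_*,r)\ge X-k_*+1\ge(1-\kappa-\varepsilon)X. \tag{24}$$

The first term on the left is a sum of geometric variables of mean $p/q$. Both terms increase with their arguments. Outside a further event of exponentially small probability, their sum is therefore at most

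$$X\big[p(\kappa+\varepsilon)/q+\Psi(\kappa+\varepsilon,\,y-1+\varepsilon)+\varepsilon\big].$$

Direct substitution gives $1-\kappa=\Psi(\kappa,\kappa+y-1)$, and so

$$1-\kappa-\Big[\frac{p\kappa}{q}+\Psi(\kappa,y-1)\Big]=\frac{2\sqrt{p\kappa}}{q}\Big(\sqrt{\kappa+y-1}-\sqrt{y-1}\Big)>0 .$$

For small $\varepsilon$ this contradicts (24). Thus $\mathbb P[\mathcal E]$ is exponentially small. With (13) and (14), this bounds $\mathbb EW$ and completes the proof of Theorem 1(b).

## 5. Thermodynamic limit

Let $X=\lfloor xN\rfloor$ and $Y=\lfloor yN\rfloor$, with $0<x\le y<x/p$ fixed. Define

$$U=\frac{(\sqrt X-\sqrt{pY})^2}{q},\qquad V=\frac{(\sqrt Y-\sqrt{pX})^2}{q},\qquad R=\Big(\frac{p}{XY}\Big)^{1/6}\Big(\frac{UV}{q}\Big)^{1/3},$$

and put $\phi=X-U=Y-V$.

The variable $\chi_N=(L-\phi)/R$ converges in law to a GUE Tracy–Widom variable $\chi$ [4, 5]. This is a consequence of (12) and Johansson's limit theorem for $G$ [18], which also holds when the aspect ratio varies with $N$ [19].

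We need $\mathbb E\chi_N^2=O(1)$. Let $Q_\circ=\lfloor\phi\rfloor$ and $G_\circ=G(X-Q_\circ,Y-Q_\circ)$. By (12) and monotonicity,

$$\mathbb P[L>Q]\le\mathbb P[G_\circ>Q]\quad(Q\ge Q_\circ),\qquad \mathbb P[L\le Q]\le\mathbb P[G_\circ\le Q]\quad(Q\le Q_\circ).$$

Hence $\mathbb E(L-Q_\circ)^2\le\mathbb E(G_\circ-Q_\circ)^2$.

For rectangles of fixed aspect ratio, all moments of $(G-\Psi)/N^{1/3}$ converge [20, Corollary 1.3]. Our rectangle lies between two such rectangles whose sides differ from its own by $O(1)$, and $\Psi(U,V)=\phi$. So $\mathbb E(G_\circ-Q_\circ)^2=O(N^{2/3})$, as required. In particular $\mathbb E\chi_N\to\mathbb E\chi$.

Now expand

$$(X-L)(Y-L)=UV-(U+V)R\,\chi_N+R^2\chi_N^2. \tag{25}$$

Taking expectations and using Theorem 1 gives the expansion of $\mathcal C_{X,Y}$ stated below.

Next, consider any algorithms with $\mathbb ET\le\mathcal C_{X,Y}+o(N^{4/3})$. By (9) and (10), the variable $Z-(X-L)(Y-L)$ is nonnegative and has mean $o(N^{4/3})$. By (10) again, $Z-qT$ is $O(N)$ in mean square. So $qT$ equals (25) up to $o(N^{4/3})$ in probability. We have proved the following.

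**Theorem 3.** *Let $X=\lfloor xN\rfloor$ and $Y=\lfloor yN\rfloor$, with $p$ and $0<x\le y<x/p$ fixed. As $N\to\infty$,*

$$\mathcal C_{X,Y}=\frac{UV}{q}-\frac{(U+V)R}{q}\,\mathbb E\chi+o(N^{4/3}).$$

*For every sequence of algorithms computing $L$ with mean cost at most $\mathcal C_{X,Y}+o(N^{4/3})$,*

$$\frac{UV-qT}{(U+V)R}\longrightarrow\chi\quad\text{in law}.$$

For $X=Y=N$ the leading term is $N^2(1-\sqrt p)/(1+\sqrt p)^3$. With $p=1/4$ and $\mathbb E\chi\approx-1.7711$ we obtain

$$\mathcal C_{N,N}=\frac4{27}N^2+\frac{8\cdot2^{1/3}}{27}\,|\mathbb E\chi|\,N^{4/3}+o(N^{4/3}),$$

where the second coefficient is about $0.661$.

## 6. Conclusions

We have determined the mean number of comparisons needed to compute the LCS in the BM model, up to an additive constant, when the ratio of the lengths stays away from $p$ and $1/p$. Between these ratios every algorithm must find $(X-L)(Y-L)$ mismatches, and two fronts explored in best-first order find only boundedly many more on average. The finite-size distribution of [5] thus also describes the cost of computing $L$.

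Laws from random matrix theory are known to govern the halting times of particular eigenvalue algorithms [21]. In Theorem 3 the Tracy–Widom law is forced on every optimal algorithm.

We have not identified the bounded term in (4), and near $Y=X/p$ we have only the estimate of Theorem 1(a). Our lower bounds are for independent matches and for algorithms that never err. They do not carry over to actual words, where the transitivity of equality lets one infer unread entries. The cost of computing $L$ with a small probability of error remains open.

## References

[1] V. Chvátal and D. Sankoff, J. Appl. Probab. **12**, 306 (1975).

[2] J. Boutet de Monvel, Eur. Phys. J. B **7**, 293 (1999).

[3] T. Seppäläinen, Ann. Appl. Probab. **7**, 886 (1997).

[4] S. N. Majumdar and S. Nechaev, Phys. Rev. E **72**, 020901(R) (2005).

[5] V. B. Priezzhev and G. M. Schütz, *Exact solution of the Bernoulli matching model of sequence alignment*, arXiv:0807.0362.

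[6] A. Rákos and G. M. Schütz, J. Stat. Phys. **118**, 511 (2005).

[7] A. V. Aho, D. S. Hirschberg and J. D. Ullman, J. ACM **23**, 1 (1976).

[8] E. Ukkonen, Inform. Control **64**, 100 (1985).

[9] E. W. Myers, Algorithmica **1**, 251 (1986).

[10] S. Wu, U. Manber, G. Myers and W. Miller, Inform. Process. Lett. **35**, 317 (1990).

[11] A.-L. Basdevant and L. Gerin, *Longest increasing paths with gaps*, arXiv:1805.09136.

[12] J. Herzog and N. V. Trung, Adv. Math. **96**, 1 (1992).

[13] A. Ferber, M. Krivelevich, B. Sudakov and P. Vieira, Random Struct. Algorithms **49**, 635 (2016).

[14] R. L. Rivest and J. Vuillemin, Theor. Comput. Sci. **3**, 371 (1976).

[15] C. Krattenthaler, Adv. Appl. Math. **37**, 404 (2006); arXiv:math/0510676.

[16] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[17] J. Calvert, A. Hammond and M. Hegde, *Brownian structure in the KPZ fixed point*, Astérisque **441** (2023).

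[18] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[19] D. Dauvergne, M. Nica and B. Virág, *Uniform convergence to the Airy line ensemble*, Ann. Inst. H. Poincaré Probab. Stat. **59** (2023).

[20] J. Baik, P. Deift, K. McLaughlin, P. Miller and X. Zhou, Adv. Theor. Math. Phys. **5**, 1207 (2001); arXiv:math/0112162.

[21] P. Deift and T. Trogdon, Commun. Pure Appl. Math. **71**, 505 (2018).
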